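# A Short Proof of the Convergence Rates of CLIME-ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the two $O(1/T)$ rates, for the objective and for the optimality conditions, that Wang, Banerjee, Hsieh, Ravikumar and Dhillon stated for their inexact ADMM algorithm for the CLIME estimator. We derive both from one linear identity and a three-line lemma. The objective bound is recovered with its original constant. The residual bound, stated as $D/T$, is proved in the stronger form $D/(T+1)$ for all $T\ge3$. For $T=1,2$ the stated bound is false, and we give its best possible replacement. A separate short argument determines the exact worst-case residual for every $T$.

## 1 Introduction

Let $C\in\mathbb R^{p\times p}$ be the sample covariance matrix of a distribution whose precision matrix is sparse. For a parameter $\lambda>0$, the CLIME estimator [3] is obtained from the linear program

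$$\min\|\hat\Omega\|_1\quad\text{s.t.}\quad\|C\hat\Omega-I\|_\infty\le\lambda. \tag{1}$$

Wang et al. [12] solve (1) by an inexact alternating direction method of multipliers (ADMM) started at zero. Their main theoretical result, Theorems 1 and 2 of [12], has two parts. After $T$ iterations, the averaged iterate exceeds the optimal value by at most $O(1/T)$. The last iterate has squared residual at most $D/T$, where $D$ is an explicit constant determined by a KKT point. Their proof uses eight lemmas and about fifty numbered formulas.

In this paper, we give a short, self-contained proof. First, one identity compares an iterate with any solution of a certain linear relation. Substituting a feasible point gives the objective rate. Substituting a KKT point, and then the next iterate, gives two inequalities that control the residual. Second, applying the Cauchy–Schwarz inequality to the last two steps together turns these inequalities into the bound $D/(T+1)$ for $T\ge3$. Lastly, we show that the bound $D/T$ fails for $T=1,2$, and we find the optimal constant for every $T$.

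The closest earlier work views primal-dual methods, such as that of Chambolle and Pock [4], as proximal point iterations in a suitable seminorm. He and Yuan developed this view [6] and proved ergodic and non-ergodic rates for ADMM [7, 8]. The simplest treatment we know is by Lu and Yang [10, 11]. Our seminorm and our identity come from this line of work. In particular, our proof of the objective rate is the telescoping argument of [11] with the saddle function and the convex conjugate removed, and we claim no new idea for that part.

The gain is in the residual rate. The classical argument of Brézis and Lions [2], also used in [8, 10], sums the squares of nonincreasing step lengths. Here it yields only $D/(T-1)$, because the zero starting point violates the box constraint and the first iteration cannot be counted. The proof in [12] overlooks this (Section 3.1). The only earlier route to $D/T$ that we know goes through the tight proximal point bound of Gu and Yang [5]; see also Lieder [9], and [1] for Douglas–Rachford splitting. The proof in [5] verifies a semidefinite programming certificate, which Yoon et al. [13] recently converted into a Lyapunov function. Our Lemma 2 makes that machinery unnecessary for the theorems of [12]. Our Lemma 3 obtains the tight bound itself from the convexity of a scalar sequence.

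**Notation:** The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ and the inner product $\langle\cdot,\cdot\rangle$ treat a matrix as the vector of its entries. For a symmetric positive semidefinite matrix $M$, we write $\langle A,B\rangle_M=\langle MA,B\rangle$ and $\|A\|_M^2=\langle A,A\rangle_M$. The Cauchy–Schwarz inequality holds for this form even when $M$ is singular. A pair $(X,Y)$ stands for $X$ stacked above $Y$. The matrix $C$ is symmetric positive semidefinite, with largest eigenvalue $\lambda_{\max}(C)$.

## 2 Inexact ADMM for CLIME

Let $E\in\mathbb R^{p\times k}$ consist of $k$ columns of $I$, and let $\mathcal B=\{Z:\|Z-E\|_\infty\le\lambda\}$. The corresponding columns of (1) solve

$$\min\|X\|_1\quad\text{s.t.}\quad CX=Z,\quad Z\in\mathcal B. \tag{2}$$

Fix $\rho,\eta>0$. Algorithm 1 of [12] starts from $X^0=Z^0=Y^0=0$ and computes

$$\begin{aligned}
X^{t+1}&=\operatorname*{argmin}_X\ \|X\|_1+\rho\langle C(Y^t+CX^t-Z^t),X\rangle+\tfrac\eta2\|X-X^t\|_2^2,\\
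Z^{t+1}&=\Pi_{\mathcal B}(CX^{t+1}+Y^t),\\
Y^{t+1}&=Y^t+CX^{t+1}-Z^{t+1}.
\end{aligned} \tag{3}$$

The first update is a soft-thresholding at level $1/\eta$, and $\Pi_{\mathcal B}$ is the Euclidean projection onto $\mathcal B$. Note that $X^1=0$.

A KKT point of (2) is a triple $(X^*,Z^*,Y^*)$ such that

$$CX^*=Z^*\in\mathcal B,\qquad -\rho CY^*\in\partial\|X^*\|_1,\qquad\langle Y^*,Z^*-Z\rangle\ge0\quad\text{for all }Z\in\mathcal B. \tag{4}$$

With $M=\frac\eta\rho I-C^2$, the residual and the constant used in [12] are

$$R(T)=\|CX^T-Z^T\|_2^2+\|Z^T-Z^{T-1}\|_2^2+\|X^T-X^{T-1}\|_M^2,\qquad D=\|Y^*\|_2^2+\tfrac\eta\rho\|X^*\|_2^2.$$

The next two theorems have the hypotheses of their counterparts in [12]. Both are proved in Appendix A.

**Theorem 1** *Assume $\eta\ge\rho\lambda_{\max}^2(C)$, and let $\bar X^T=\frac1T\sum_{t=1}^TX^t$ be the average of the iterates (3). For every $T\ge1$ and every feasible pair $(X,Z)$ of (2),*

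$$\|\bar X^T\|_1-\|X\|_1\le\frac{\eta\|X\|_2^2}{2T}. \tag{5}$$

The constraint $Z\in\mathcal B$ is implicit in the statement in [12] and is used in its proof.

**Theorem 2** *Assume $\eta\ge\rho\lambda_{\max}^2(C)$. For every KKT point, the iterates (3) satisfy*

$$R(T)\le\frac{D}{T+1}\qquad\text{for all }T\ge3. \tag{6}$$

*Moreover, $R(1)\le2D$ and $R(2)\le D$.*

## 3 Sharpness of the Residual Bound

### 3.1 The First Two Iterations

Theorem 2 of [12] asserts $R(T)\le D/T$ with no restriction on $T$. For $T\ge3$ this follows from (6). For $T=1,2$ it is false.

Take $p=k=1$, $C=E=1$, $\lambda=0.5$ and $\rho=\eta=10$. Then $(0.5,\,0.5,\,-0.1)$ is a KKT point, with $D=0.26$. The iterates are

$$(X^1,Z^1,Y^1)=(0,\ 0.5,\ -0.5),\qquad(X^2,Z^2,Y^2)=(0.9,\ 0.5,\ -0.1).$$

Hence $R(1)=0.5>D$ and $R(2)=0.16>D/2$.

The gap in [12] is that Lemma 6 of its supplement is applied at $t=0$. That requires $Z^0=0\in\mathcal B$, which holds only in the trivial case $\lambda\ge1$.

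### 3.2 The Exact Worst Case

The following result is not needed for Theorems 1 and 2. It shows that Theorem 2 is optimal for $T=1,2,3$, and that the optimal constant is asymptotic to $1/(\mathrm eT)$. The proof is in Appendix B.

**Theorem 3** *Let $\tau_T$ be the least constant such that $R(T)\le\tau_TD$ whenever the hypotheses of Theorem 2 hold. Then $\tau_1=2$, $\tau_2=1$, and*

$$\tau_T=\frac1{T-1}\Big(1-\frac1{T-1}\Big)^{T-2}\qquad\text{for }T\ge3. \tag{7}$$

## 4 Conclusions

Both convergence rates of CLIME-ADMM follow from one identity used three times. Treating the last two steps together more than compensates for the iteration lost to the infeasible start. The resulting bounds contain the objective bound of [12] for every $T$, and its residual bound for every $T$ at which that bound is true.

## A Convergence Rates for Inexact ADMM

Put $G^{t+1}=\frac\eta\rho(X^t-X^{t+1})-C(Y^t+CX^t-Z^t)$. For $t\ge1$, the optimality conditions of the minimization and of the projection in (3) are

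$$\rho G^{t}\in\partial\|X^{t}\|_1,\qquad Z^t\in\mathcal B,\qquad\langle Y^t,Z^t-Z\rangle\ge0\quad\text{for all }Z\in\mathcal B. \tag{8}$$

Define

$$u_t=(X^{t+1},Y^t),\qquad d_t=u_{t-1}-u_t,\qquad H=\begin{pmatrix}\frac\eta\rho I&C\\ C&I\end{pmatrix}.$$

Then $u_0=0$. The hypothesis on $\eta$ says that $M\succeq0$. It follows that $H\succeq0$, because

$$\|(X,Y)\|_H^2=\|X\|_M^2+\|CX+Y\|_2^2. \tag{9}$$

**Lemma 1** *Suppose that $u=(X,Y)$, $d$, $G$ and $Z$ satisfy $Hd=(G+CY,\ Z-CX)$. Then, for $t\ge1$,*

$$\langle d_t-d,\ u_t-u\rangle_H=\langle G^{t+1}-G,\ X^{t+1}-X\rangle+\langle Z^t-Z,\ Y^t-Y\rangle. \tag{10}$$

*Proof:* The $Y$-update gives $d_t=(X^t-X^{t+1},\ Z^t-CX^t)$. So the iterates satisfy the same relation:

$$Hd_t=(G^{t+1}+CY^t,\ Z^t-CX^{t+1}). \tag{11}$$

Subtract $Hd$ and take the inner product with $u_t-u$. The two terms containing $C$ cancel, since $C$ is symmetric. ∎

### A.1 Rate for the Objective Function

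*Proof of Theorem 1:* Apply Lemma 1 with $u=(X,0)$, $d=0$, $G=0$ and $Z=CX\in\mathcal B$. By (8), the first term on the right of (10) is at least $(\|X^{t+1}\|_1-\|X\|_1)/\rho$, and the second is nonnegative. Hence

$$\|X^{t+1}\|_1-\|X\|_1\le\rho\langle d_t,u_t-u\rangle_H=\tfrac\rho2\big(\|u_{t-1}-u\|_H^2-\|u_t-u\|_H^2-\|d_t\|_H^2\big).$$

Sum over $1\le t\le T-1$. Since $X^1=0$ and $u_0=0$,

$$\sum_{t=1}^T\big(\|X^t\|_1-\|X\|_1\big)\le\tfrac\rho2\|u\|_H^2=\tfrac\eta2\|X\|_2^2.$$

Dividing by $T$ and using the triangle inequality gives (5). ∎

### A.2 Rate for the Optimality Conditions

**Lemma 2** *Let $e_0,e_1,\dots$ be a sequence whose differences $d_t=e_{t-1}-e_t$ satisfy*

$$\langle d_t,e_t\rangle_H\ge0,\qquad\langle d_t,d_{t+1}\rangle_H\ge\|d_{t+1}\|_H^2\qquad(t\ge1). \tag{12}$$

*Then $\|d_1\|_H^2\le\|e_0\|_H^2$, and $(N+2)\|d_N\|_H^2\le\|e_0\|_H^2$ for all $N\ge2$.*

*Proof:* By (12), $\|e_{t-1}\|_H^2\ge\|e_t\|_H^2+\|d_t\|_H^2$, which contains the first claim. Also by (12),

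$$\langle e_{N-2},d_N\rangle_H=\langle d_{N-1}+d_N+e_N,\ d_N\rangle_H\ge2\|d_N\|_H^2.$$

Cauchy–Schwarz, applied here and in (12), gives $\|e_{N-2}\|_H\ge2\|d_N\|_H$ and $\|d_t\|_H\ge\|d_{t+1}\|_H$. Therefore

$$\|e_0\|_H^2\ge\|e_{N-2}\|_H^2+\sum_{t=1}^{N-2}\|d_t\|_H^2\ge(4+N-2)\|d_N\|_H^2.\qquad∎$$

*Proof of Theorem 2:* Let $u^*=(X^*,Y^*)$ and $e_t=u_t-u^*$. By (4) and (11), Lemma 1 applies with

$$(u,d,G,Z)=(u^*,\,0,\,-CY^*,\,Z^*)\qquad\text{and with}\qquad(u,d,G,Z)=(u_{t+1},\,d_{t+1},\,G^{t+2},\,Z^{t+1}).$$

In each case both terms on the right of (10) are nonnegative. For the first term, add the two subgradient inequalities supplied by (4) and (8). For the second, add the two inequalities over $\mathcal B$. Since $u_t-u_{t+1}=d_{t+1}$, the two cases give the two inequalities in (12).

It remains to compare $\|e_0\|_H^2$ with $D$, and $\|d_{T-1}\|_H^2$ with $R(T)$. The subgradient inequality in (4), tested at $0$, gives $\rho\langle CY^*,X^*\rangle\le-\|X^*\|_1$. Thus

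$$\|e_0\|_H^2=\|u^*\|_H^2=D+2\langle CY^*,X^*\rangle\le D. \tag{13}$$

For $T\ge2$, (8) gives $\langle CX^T-Z^T,\,Z^T-Z^{T-1}\rangle=\langle Y^T-Y^{T-1},\,Z^T-Z^{T-1}\rangle\ge0$. Together with (9), this yields

$$R(T)\le\|CX^T-Z^{T-1}\|_2^2+\|X^T-X^{T-1}\|_M^2=\|d_{T-1}\|_H^2. \tag{14}$$

Lemma 2 now gives $R(2)\le D$ and, with $N=T-1$, the bound (6).

Finally, $X^1=0$ and $Z^1=\Pi_{\mathcal B}(0)$, so $R(1)=2\|Z^1\|_2^2\le2\|CX^*\|_2^2\le2D$. ∎

## B Exact Worst-Case Residual

### B.1 Upper Bound

The inequality below is due to Gu and Yang [5]. The square discarded in (16) is the one that appears in [13, Section 5.3]. Convexity takes the place of the iteration-dependent multipliers used in those proofs.

**Lemma 3** *Under the hypotheses of Lemma 2, let $N\ge2$ and $q=1-1/N$. Then*

$$\|d_N\|_H^2\le\frac{q^{N-1}}N\|e_0\|_H^2. \tag{15}$$

*Proof:* We omit the subscript $H$. Set

$$r_t=N\|d_t\|^2+2\langle d_t,e_t\rangle,\qquad a_0=\|e_0\|^2,\qquad a_t=a_{t-1}-r_t/N.$$

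By (12), $\|e_{t-1}\|^2-\|e_t\|^2=\|d_t\|^2+2\langle d_t,e_t\rangle\ge r_t/N$. Hence $a_t\ge\|e_t\|^2$ for all $t$.

Fix $t\ge1$ and let $v=e_{t-1}+(N-2)d_t=e_{t+1}+d_{t+1}+(N-1)d_t$. By (12), $\langle v,d_{t+1}\rangle\ge\langle e_{t+1},d_{t+1}\rangle+N\|d_{t+1}\|^2$. Consequently

$$Nr_{t+1}\le2N\langle v,d_{t+1}\rangle-N^2\|d_{t+1}\|^2\le\|v\|^2=\|e_{t-1}\|^2+(N-2)r_t\le a_{t-1}+(N-2)r_t. \tag{16}$$

Substituting $r_t=N(a_{t-1}-a_t)$ turns (16) into $a_{t+1}-2qa_t+q^2a_{t-1}\ge0$. So the sequence $a_t/q^t$ is convex. Since $N-1=\frac1N\cdot0+q\cdot N$,

$$\frac{a_{N-1}}{q^{N-1}}\le\frac{a_0}N+q\,\frac{a_N}{q^N}.$$

Therefore $\|d_N\|^2\le r_N/N=a_{N-1}-a_N\le q^{N-1}a_0/N$. ∎

### B.2 Lower Bound

The example below realizes the planar rotation example of [5] as a limit of scalar CLIME problems.

*Proof of Theorem 3:* The upper bounds follow from Theorem 2 for $T\le2$, and from (13)–(15) with $N=T-1$ for $T\ge3$.

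For the lower bounds, take $p=k=1$, $E=1$, $C=c\in(0,1]$, $\eta=\rho>1$ and $\lambda=1/\rho$. Then

$$(X^*,Z^*,Y^*)=\Big(\frac{1-\lambda}c,\ 1-\lambda,\ -\frac1{\rho c}\Big)$$

is a KKT point, and $D\to1/c^2$ as $\rho\to\infty$. Soft-thresholding and projection onto $[1-\lambda,1+\lambda]$ are jointly continuous in their argument and their parameter. So each iterate, and each $R(T)$, converges to its counterpart for the recursion

$$X^{t+1}=X^t-c(Y^t+cX^t-Z^t),\qquad Z^{t+1}=1,\qquad Y^{t+1}=Y^t+cX^{t+1}-1,$$

started at zero.

For this recursion, write $m=1-c^2$, $\alpha_t=cX^t-1$ and $\delta_t=X^t-X^{t-1}$. We have $X^1=0$ and $X^2=2c$, so

$$R(1)=2,\qquad R(2)=(2c^2-1)^2+4c^2m=1.$$

For $t\ge2$ we have $R(t)=\alpha_t^2+m\delta_t^2$, and subtracting consecutive $X$-updates gives

$$\delta_{t+1}=m\delta_t-c\alpha_t,\qquad\alpha_{t+1}=\alpha_t+c\delta_{t+1}=m(\alpha_t+c\delta_t).$$

Expanding the squares shows that $R(t+1)=mR(t)$. Thus, as $\rho\to\infty$,

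$$\frac{R(1)}D\to2c^2,\qquad\frac{R(2)}D\to c^2,\qquad\frac{R(T)}D\to c^2(1-c^2)^{T-2}\quad(T\ge3).$$

Choosing $c=1$ for $T\le2$ and $c^2=1/(T-1)$ for $T\ge3$ matches the upper bounds. ∎
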